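# Class-Complement without Class Coverage: Exact Optima of Balanced Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On long-tailed data, a mini-batch usually misses many classes. Balanced contrastive learning (BCL) fills the gaps with learnable prototypes. However, its regular-simplex theorem and the recent correction of that theorem both omit the prototypes and assume that each batch contains every class. We analyze the loss with its prototypes, on random mini-batches. For every sampler that treats the images of a class alike, we give an explicit, temperature-free condition under which the regular simplex is the unique optimum. The condition is also necessary when the dimension $h$ is at least the number of classes $K$.

For uniform batches with inverse-frequency anchor weights, the condition holds for all class sizes and all batch sizes $b$ if a prototype counts as at least $V-1$ samples, where $V$ is the number of augmented views. This threshold is sharp. Below it, with sufficiently many classes and bounded imbalance, every global minimizer sends all features to one point. The two-view design of BCL lies exactly on the threshold. It yields the simplex when $K\le h+1$, but the spread of its optimal configurations shrinks at the exact order $hb/K$ as $K$ grows.

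## 1. Introduction

Supervised contrastive learning [3] is a standard way to train visual representations. On balanced data, its optimal features collapse to the vertices of a regular simplex [4], the geometry also seen in neural collapse [5]. Long-tailed data break this symmetry, and rare classes can even merge [6, 7].

Zhu et al. [1] proposed BCL to restore the simplex. *Class-averaging* gives each class equal mass in the softmax denominator, and *class-complement* adds one learnable prototype per class to each batch. Their main result, Theorem 3, concerns the class-averaged loss at temperature 1 when every batch contains all $K$ classes. It states that the loss per anchor is at least $\log(1+(K-1)e^{-K/(K-1)})$, with equality exactly at the collapsed simplex. Jeong, Sohn and Lee [2] showed that this fails on long-tailed data. They repaired it by also giving each class the same total anchor weight within the batch.

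The repaired theorem still requires samples of every class in the batch. This is impossible on ImageNet-LT, where [1] uses 256 images per batch for 1000 classes. Both papers rely on prototypes in practice, but neither theorem covers them. The difference matters because a prototype is never an anchor. It is repelled at full strength when its class is absent, while its attraction is shared with the anchor's other positives.

In this paper, we determine the effect of this asymmetry. Our contributions are the following.

- We give an exact criterion for the simplex to minimize the mini-batch loss with learnable prototypes (Theorem 1).
- We prove the simplex theorem without class coverage, for all class sizes, batch sizes and temperatures, and find the sharp prototype weight that it requires (Theorem 2).
- For many classes, we prove complete collapse below this weight and find the exact order of the optimal spread at and above it (Theorems 3 and 4).

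## 2. Related Work

**Optimal Geometry under Imbalance.** Minority collapse was identified by Fang et al. [6] and studied for contrastive losses by Nguyen et al. [7]. Li et al. [8] obtain the simplex on imbalanced data by averaging a full-dataset loss class by class. The closest work to ours is [2], from which we take the idea of equalizing anchor weights. We show that for uniform mini-batches the weights can be taken from dataset frequencies, whereas the within-batch weights of [2] generally fail.

**Mini-Batches and Prototypes.** Cho et al. [10] show that averaging a self-supervised loss over all mini-batches preserves the simplex. Kini et al. [11] characterize the batchings that give orthogonal frames for nonnegative features. Gill et al. [12] steer the geometry by adding repeated copies of *fixed* prototypes. Roh et al. [13] observe that the influence of a BCL prototype depends on the batch, and give a batch-wise bound for a modified loss. We instead minimize the expected loss jointly over features and prototypes.

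**Many Classes.** For cross-entropy in fixed dimension, the optimum in the many-class limit is uniform on the sphere [9], and the range $h+2\le K\le 2h$ is studied in [15]. Lee et al. [14] found a transition from the simplex to an antipodal structure for the sigmoid loss. Our test configurations adapt their interpolating family. Our proofs also use convexity in the inner products and perturbation into an unused dimension, both standard in low-rank optimization [16, 17].

## 3. Method

### 3.1. Preliminaries

There are $N$ images in $K\ge3$ classes of sizes $N_c\ge1$. Each image has $V\ge1$ augmented views, which we call *samples*. Let $I_c$ be the set of samples of class $c$, and let $y_a$ be the label of sample $a$. The features $z_a$ and the prototypes $p_c$ are free unit vectors in $\mathbb R^h$. The temperature is $\tau>0$, and $\beta=1/\tau$.

**Loss with class-complement.** A batch $B$ consists of all views of some set of images. Let $n_c$ count its images of class $c$, and put $B_c=B\cap I_c$.

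For an anchor $a\in B_y$, let $A_c$ be the list consisting of $p_c$ and the features $z_k$, $k\in B_c\setminus\{a\}$. Give the prototype weight $\lambda>0$ and each sample weight 1, and normalize these to masses $m_x$ that sum to one on each $A_c$. The prototype masses are
$$t_c=\frac{\lambda}{\lambda+Vn_c}\quad(c\ne y),\qquad t_y=\frac{\lambda}{\lambda+Vn_y-1}.$$
The loss of the anchor is
$$\ell(a,B)=\log\sum_{c=1}^K\sum_{x\in A_c}m_xe^{\beta z_a\cdot x}-\beta\sum_{x\in A_y}m_x\,z_a\cdot x. \tag{1}$$
For $\lambda=1$ and $V=2$, this is the training loss in Eq. (9) of [1].

**Training scheme.** A *scheme* consists of a random batch $B$ and anchor weights $w_y(n)\ge0$, which may depend on $n=(n_1,\dots,n_K)$. We require the law of $B$ to be invariant under label-preserving permutations of the images. The objective is
$$\mathcal L=\mathbb E\sum_{a\in B}w_{y_a}(n)\,\ell(a,B).$$
Put $W_y=Vn_yw_y(n)$ and $\omega_y=\mathbb EW_y$. We assume $\omega_y>0$ and normalize so that $\sum_y\omega_y=1$. Write $\mathbb E_y[\,\cdot\,]=\mathbb E[W_y\,\cdot\,]/\omega_y$, and define
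$$\alpha_{yc}=\mathbb E_y t_c\quad(c\ne y),\qquad \gamma_y=\mathbb E_y t_y .$$
These numbers lie in $(0,1]$. They measure how strongly prototypes are repelled and attracted.

The scheme is *balanced* if every $\omega_y$ equals $1/K$ and $\alpha_{yc}=\alpha_c$ does not depend on $y\neq c$. In that case we set
$$\kappa_c=\alpha_c+(K-1)\gamma_c,\qquad \Gamma=\sum_{c=1}^K\frac{\alpha_c^2}{2\kappa_c}. \tag{2}$$

**Aligned simplex.** A configuration is an *aligned simplex* if $z_a=p_{y_a}$ for all $a$ and $p_y\cdot p_c=-1/(K-1)$ for all $y\ne c$. Its loss $\Lambda$, and the softmax probability $q$ of each wrong class, are
$$\Lambda=\log\Big(1+(K-1)e^{-\beta K/(K-1)}\Big),\qquad q=\frac1{e^{\beta K/(K-1)}+K-1}.$$

### 3.2. Analysis

**Drawbacks of existing schemes.** Adding prototypes does not by itself make the simplex optimal. The first theorem says what else is needed.

***Theorem 1.*** *Let $h\ge K-1$ and $\tau>0$, and consider any scheme.*

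*(a) If the scheme is balanced and $\Gamma\le1$, then*
$$\mathcal L\ \ge\ \Lambda+\frac{\beta q(1-\Gamma)}{2K}\sum_{c=1}^K\frac{\kappa_c}{|I_c|}\sum_{a\in I_c}\|z_a-p_c\|^2. \tag{3}$$
*Moreover, $\mathcal L=\Lambda$ if and only if the configuration is an aligned simplex.*

*(b) If the scheme is not balanced, no aligned simplex is a critical point.*

*(c) If the scheme is balanced, $\Gamma>1$ and $h\ge K$, no aligned simplex is a local minimizer.*

*Proof.* Given in Supplementary Section B.

For $h\ge K$ this criterion is necessary and sufficient, and it does not involve the temperature.

Now let $B$ be a uniformly random set of $b$ images, as under ordinary shuffling. The equal anchor weights of [1] give $\omega_y=N_y/N$, so they fail by (b) on every imbalanced dataset. The within-batch weights $w_y\propto1/n_y$ of [2] give $\omega_y\propto\mathbb P(n_y\ge1)$. They fail too whenever the data are imbalanced and a batch can miss the smallest class.

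**Solution.** Keep the uniform batches and take $w_y=N/(KVbN_y)$. The objective becomes
$$\mathcal L=\frac1K\sum_{y=1}^K\frac1{|I_y|}\sum_{a\in I_y}\mathbb E\big[\ell(a,B)\mid a\in B\big]. \tag{4}$$
On balanced data this is the unweighted loss. In general, Theorem 1(b) rules out every other choice of weights that depend only on the label. Define
$$\theta=\frac{\lambda}{\lambda+V-1},$$
so that $\theta\ge\frac12$ exactly when $\lambda\ge V-1$.

***Theorem 2.*** *For all class sizes and all $1\le b\le N$, the scheme (4) is balanced, and*
$$\frac{K-2b}{2(1+(K-1)\theta)}\ \le\ \Gamma\ \le\ \frac{K}{2(1+(K-1)\theta)}. \tag{5}$$
*Consequently, the following hold at every temperature.*

*(a) If $\lambda\ge V-1$ and $h\ge K-1$, then $\Gamma\le K/(K+1)$ and*
$$\mathcal L\ge\log\Big(1+(K-1)\exp\Big(-\frac{K}{\tau(K-1)}\Big)\Big).$$
*Equality holds if and only if every feature equals the prototype of its class and the prototypes form a regular simplex.*

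*(b) If $\lambda<V-1$, $h\ge K$ and $(1-2\theta)K\ge2b+2$, then no aligned simplex is a local minimizer.*

*Proof.* Given in Supplementary Section B.

Part (a) includes $\lambda=1$, $V=2$, and it holds even for batches of one image. The alignment of prototypes with features is a conclusion, and (3) quantifies it. When all $N_c\ge2$, taking $V=1$, $b=N$ and $\lambda\to0$ recovers the lower bound of [2].

### 3.3. Balanced Contrastive Learning with Many Classes

We now study (4) in any dimension. Call a configuration *antipodal* if all features equal one unit vector $e$ and all prototypes equal $-e$. Such features carry no information about the labels. Define the *spread*
$$U=\frac1{K^2}\sum_{y,c}\frac1{|I_y|}\sum_{a\in I_y}\|z_a+p_c\|^2\in[0,4].$$
It vanishes exactly at antipodal configurations and equals 2 at an aligned simplex. It is also an upper bound for the total variance of the features, with classes weighted equally.

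Let $R=K\max_cN_c/N$ be the ratio of the largest class size to the mean class size, and put
$$M=e^{2/\tau},\qquad \varepsilon=\frac{MRb}{K}.$$

***Theorem 3.*** *Suppose $\lambda<V-1$ and $6\varepsilon<1-2\theta$. In every dimension, the global minimizers of (4) are exactly the antipodal configurations.*

***Theorem 4.*** *Suppose $\lambda\ge V-1$, $h\ge2$ and $\varepsilon\le1/24$. Put $\psi=2\theta-1+b/K$. Every global minimizer of (4) satisfies*
$$\frac{\tau(1-1/M)^2}{6000\,M^2R}\cdot\frac{h\psi}{1+h\psi}\ \le\ U\ \le\ 192\,\tau M^2R\,h\psi .$$
*Thus $U=\Theta(\min\{1,h\psi\})$, with constants depending only on $\tau$ and $R$.*

*Proof.* Both theorems are proved in Supplementary Section C.

For $\lambda=1$, fixed $h\ge2$, $b$ and $\tau$, bounded $R$, and large $K$, the number of views therefore decides the outcome. With one view, the spread stays bounded away from zero. With two views, it is of order $hb/K$, so the features concentrate around a single point. With three or more views, it is exactly zero once $K>18Rb\,e^{2/\tau}$.

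## 4. Examples

We evaluate the criterion at the class counts and dimensions used in [1], with $\lambda=1$. These are calculations from (2) and (5), and no networks were trained. The first four rows use the scheme (4).

| Dataset | $K$ | $h$ | Batch | $V$ | $\Gamma$ | Aligned simplex |
|---|---|---|---|---|---|---|
| CIFAR-10-LT | 10 | 128 | any $b$ | 2 | $\le10/11$ | unique optimum |
| CIFAR-100-LT | 100 | 128 | any $b$ | 2 | $\le100/101$ | unique optimum |
| ImageNet-LT | 1000 | 1024 | any $b$ | 2 | $\le1000/1001$ | unique optimum |
| ImageNet-LT | 1000 | 1024 | $b=128$ | 3 | $\ge1.11$ | not a local minimum |
| ImageNet-LT | 1000 | 1024 | 128 classes × 2 images | 2 | $\approx1.61$ | not a local minimum |

The last row draws classes uniformly and then two images from each, in the manner of [18], with equal anchor weights. This scheme is balanced, with $\alpha_c=1-\frac45\cdot\frac{127}{999}$ and $\gamma_c=\frac14$. So a perfectly class-balanced sampler can still destabilize the simplex.

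## 5. Conclusion

We characterized when balanced contrastive learning with learnable prototypes has the regular simplex as its optimum. With dataset-level inverse-frequency weights and $\lambda\ge V-1$, no class coverage is needed, and the threshold on $\lambda$ is sharp.

Our results concern free features and prototypes, and the loss averaged over batches. Theorems 3 and 4 need at least of order $Rb\,e^{2/\tau}$ classes, far more than current benchmarks have at $\tau=0.1$. In particular, we do not determine the optimum for iNaturalist 2018, where $K>h+1$.

---

# Supplementary Material

## A. Expansion of the Anchor Loss

All proofs expand the loss around a reference configuration. Fix $B$ and $a\in B_y$, and regard (1) as a function of the similarities $s_x=z_a\cdot x$. Let $s^0$ be the similarities in the reference configuration. For $u\in[0,1]$, let $\pi^u$ be the probability vector with
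$$\pi^u_x\propto m_x\exp\big(\beta(s^0_x+u(s_x-s^0_x))\big).$$
Taylor's formula gives
$$\ell(s)-\ell(s^0)=\underbrace{\beta\sum_x\big(\pi^0_x-m_x\mathbf 1_{x\in A_y}\big)(s_x-s_x^0)}_{\text{linear term}}+\underbrace{\beta^2\int_0^1(1-u)\operatorname{Var}_{\pi^u}(s-s^0)\,du}_{\text{remainder}}. \tag{6}$$
The masses sum to $K$ and all similarities lie in $[-1,1]$. Hence, with $M=e^{2\beta}$,
$$\frac{m_x}{KM}\le\pi_x^u\le\frac{Mm_x}{K}. \tag{7}$$
The remainder is nonnegative, and it vanishes only if $s_x-s^0_x$ is independent of $x$.

## B. Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** Take as reference an aligned simplex with vertices $\zeta_c$. Then $\pi_x^0=qm_x$ outside $A_y$ and $\pi^0_x=(1-(K-1)q)m_x$ on $A_y$. Writing $\bar s_c=\sum_{x\in A_c}m_xs_x$, the linear term is
$$\beta q\Big[1+\sum_{c\ne y}\bar s_c+(K-1)(1-\bar s_y)\Big].$$

Let $\mu_c$ be the mean feature of class $c$. Given $n$, the images drawn from the different classes form independent uniform subsets. So for $c\ne y$, averaging $\bar s_c$ over $a\in B_y$ and applying $\mathbb E_y$ gives
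$$\mu_y\cdot\big(\alpha_{yc}p_c+(1-\alpha_{yc})\mu_c\big).$$
Also $1-\bar s_y\ge t_y(1-z_a\cdot p_y)$, with equality if class $y$ is collapsed to a point. Therefore
$$\mathcal L-\Lambda\ge\beta q\sum_y\omega_y\Big[1+\sum_{c\ne y}\mu_y\cdot\big(\alpha_{yc}p_c+(1-\alpha_{yc})\mu_c\big)+(K-1)\gamma_y(1-\mu_y\cdot p_y)\Big]+\mathcal R, \tag{8}$$
where $\mathcal R\ge0$ is the averaged remainder. Equality holds in (8) when every class is collapsed.

*Part (a).* Write the right side of (8) as $\beta qQ/K+\mathcal R$. Put
$$S=\sum_c\mu_c,\qquad \delta_c=\mu_c-p_c,\qquad v_c=1-\|\mu_c\|^2,\qquad e_c=1-\mu_c\cdot p_c .$$
Then $v_c$ is the variance of class $c$, and
$$2e_c=\|\delta_c\|^2+v_c=\frac1{|I_c|}\sum_{a\in I_c}\|z_a-p_c\|^2.$$
We have $\alpha_cp_c+(1-\alpha_c)\mu_c=\mu_c-\alpha_c\delta_c$. The inner product of this vector with $\mu_c$ is $1-\alpha_ce_c-(1-\alpha_c)v_c$. Adding and subtracting the terms with $y=c$ gives
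$$Q=\|S\|^2-S\cdot\sum_c\alpha_c\delta_c+\sum_c\kappa_ce_c+\sum_c(1-\alpha_c)v_c. \tag{9}$$
The Cauchy–Schwarz inequality gives
$$\Big\|\sum_c\alpha_c\delta_c\Big\|^2\le2\Gamma\sum_c\kappa_c\|\delta_c\|^2. \tag{10}$$
Complete the square in $S$, drop the last sum in (9), and apply (10):
$$Q\ge-\frac14\Big\|\sum_c\alpha_c\delta_c\Big\|^2+\sum_c\kappa_ce_c\ge\frac12\sum_c\kappa_c\big((1-\Gamma)\|\delta_c\|^2+v_c\big)\ge(1-\Gamma)\sum_c\kappa_ce_c. \tag{11}$$
This proves (3).

Suppose $\mathcal L=\Lambda$. Then $Q=\mathcal R=0$, and (11) gives $v_c=0$, so every class is collapsed. We claim that all $\delta_c$ vanish. For $\Gamma<1$ this follows from (11).

For $\Gamma=1$, equality must hold in (10), so $\delta_c=(\alpha_c/\kappa_c)d$ for a single vector $d$. Some class has $\gamma_y<1$, since otherwise $\kappa_c\ge K\alpha_c$ for all $c$ and $\Gamma\le\frac12$. For this class, some batch of positive probability and positive weight has a sample in $A_y$. At that sample $s_x-s_x^0=0$. Since the remainder vanishes, the same holds at $p_y$. Thus $\delta_y=0$ and $d=0$, which proves the claim.

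Now, for every anchor of any class $y$, the difference $s_x-s_x^0$ vanishes at $p_y$. Since $\mathcal R=0$, it vanishes at every $p_c$. This means $p_y\cdot p_c=-1/(K-1)$ for $c\neq y$, so the configuration is an aligned simplex. Conversely, every aligned simplex has loss $\Lambda$.

*Part (b).* Restrict to collapsed configurations, where (8) is an identity. The remainder has zero derivative at the reference. Up to the factor $\beta q$ and multiples of $\zeta_c$, the gradients in $p_c$ and $\mu_c$ at the reference are
$$\sum_{y\ne c}\omega_y\alpha_{yc}\zeta_y\qquad\text{and}\qquad\sum_{y\ne c}\omega_y(1-\alpha_{yc})\zeta_y .$$
At a critical point both are multiples of $\zeta_c$. The only linear relation among the vertices, up to scaling, is $\sum_y\zeta_y=0$. Hence both $\omega_y\alpha_{yc}$ and $\omega_y(1-\alpha_{yc})$ are constant over $y\ne c$, and so is their sum $\omega_y$. This holds for each $c$, and $K\ge3$, so all $\omega_y$ equal $1/K$. Then $\alpha_{yc}$ is independent of $y$, and the scheme is balanced.

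*Part (c).* Since $h\ge K$, there is a unit vector $e$ orthogonal to all $\zeta_c$. Put $\varphi_c=1/K-\alpha_c/\kappa_c$. For small $r$, collapse class $c$ to $\mu_c$ and place its prototype at $p_c$, where
$$\mu_c=\cos(r/K)\,\zeta_c+\sin(r/K)\,e,\qquad p_c=\cos(r\varphi_c)\,\zeta_c+\sin(r\varphi_c)\,e .$$
Every similarity changes by $O(r^2)$, so $\mathcal R=O(r^4)$. Also $v_c=0$, $S=re+O(r^2)$ and $\delta_c=r(\alpha_c/\kappa_c)e+O(r^2)$. By (9), $Q=r^2(1-2\Gamma+\Gamma)+O(r^3)$. Since (8) is an identity here,
$$\mathcal L=\Lambda+\frac{\beta q}{K}(1-\Gamma)r^2+O(r^3)<\Lambda$$
for small $r\neq0$. ∎

**Proof of Theorem 2.** For the scheme (4), $\omega_y=1/K$. Under $\mathbb E_y$, the counts $n$ have the law obtained by conditioning on one fixed image of class $y$ being in the batch. The other $b-1$ images are then uniform among the remaining $N-1$.

Let $H_j$ be the number of marked items in a uniform $(b-1)$-subset of $N-1$ items, of which $j$ are marked. Then
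$$\alpha_{yc}=\mathbb E\frac{\lambda}{\lambda+VH_{N_c}},\qquad \gamma_c=\mathbb E\frac{\lambda}{\lambda+V-1+VH_{N_c-1}} .$$
The first expression does not depend on $y$, so the scheme is balanced.

We can couple the counts so that $H_{N_c-1}\le H_{N_c}$. Moreover, $\theta(\lambda+V-1+Vj)\le\lambda+Vj$ for $j\ge0$. It follows that
$$\theta\alpha_c\le\gamma_c\le\theta,\qquad 1-\alpha_c\le\mathbb EH_{N_c}=\frac{(b-1)N_c}{N-1}\le\frac{bN_c}{N}. \tag{12}$$
Thus $\alpha_c(1+(K-1)\theta)\le\kappa_c\le1+(K-1)\theta$. Also $\sum_c\alpha_c\le K$ and
$$\sum_c\alpha_c^2\ge K-2\sum_c(1-\alpha_c)\ge K-2b.$$
These inequalities give (5).

If $\theta\ge\frac12$, the upper bound in (5) is at most $K/(K+1)$, and Theorem 1(a) applies. If $(1-2\theta)K\ge2b+2$, the lower bound exceeds 1, and Theorem 1(c) applies. ∎

## C. Proof of Theorem 3 and Theorem 4

All antipodal configurations have the same loss, which we denote by $\mathcal L^\circ$. Let $\nu_a=1/(K|I_{y_a}|)$, a probability distribution on the samples. Define
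$$\bar z=\sum_a\nu_az_a,\qquad \bar p=\frac1K\sum_cp_c,\qquad \tilde z_a=z_a-\bar z,\qquad \tilde p_c=p_c-\bar p,$$
$$\sigma_z=\sum_a\nu_a\|\tilde z_a\|^2,\qquad \sigma_p=\frac1K\sum_c\|\tilde p_c\|^2,\qquad C=\sum_a\nu_a\,\tilde z_a\cdot\tilde p_{y_a}.$$
Expanding the squares gives
$$U=\sigma_z+\sigma_p+\|\bar z+\bar p\|^2\ge2|C|,\qquad \sum_a\nu_a\|z_a+p_{y_a}\|^2=U+2C\le2U. \tag{13}$$
Put $J=U-2C\ge0$ and $\eta=2\theta-1+6\varepsilon$.

***Lemma 1.*** *If $\varepsilon\le1/6$, every configuration satisfies*
$$\frac2\beta(\mathcal L-\mathcal L^\circ)\ge-\eta U+\theta J+\frac{\beta\theta}{2Mh}C^2. \tag{14}$$

*Proof.* Let $\rho=Rb/K$, so that $1/K\le b/K\le\rho\le\varepsilon=M\rho$. Apply (6) with an antipodal reference. For an anchor $a$ of class $y$, put
$$D=\sum_c\big(t_c+M(1-t_c)\big).$$
At most $b$ classes have $t_c<1$, so $M\le K\le D\le K(1+\varepsilon)$. The vector $\pi^0$ gives mass $t_c/D$ to $p_c$ and mass $Mm_k/D$ to sample $k$. The corresponding changes in similarity are $\frac12\|z_a+p_c\|^2$ and $-\frac12\|z_a-z_k\|^2$.

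*The linear term.* Multiplied by $2/\beta$, it equals
$$\sum_c\frac{t_c}D\|z_a+p_c\|^2-t_y\|z_a+p_y\|^2-\frac MD\sum_{k\in B\setminus B_y}m_k\|z_a-z_k\|^2+\Big(1-\frac MD\Big)\sum_{k\in B_y\setminus\{a\}}m_k\|z_a-z_k\|^2 .$$
We average these four terms as in (4), using (12) and (13).

1. For $c\ne y$, we have $\mathbb E_y[t_c/D]\ge\frac{1-\rho}{K(1+\varepsilon)}\ge\frac{1-2\varepsilon}K$. Dropping $c=y$, the first term contributes at least $(1-2\varepsilon)(U-2U/K)\ge(1-4\varepsilon)U$.
2. Since $t_y\le\theta$, the second term contributes at least $-\theta(U+2C)=-2\theta U+\theta J$.
3. The samples of a class $c\ne y$ have expected total mass $1-\alpha_c\le\rho$, spread evenly over $I_c$. Since $M/D\le M/K$, the third term contributes at least
$$-M\rho\sum_{a,k}\nu_a\nu_k\|z_a-z_k\|^2=-2\varepsilon\sigma_z\ge-2\varepsilon U.$$
4. The fourth term is nonnegative.

The total is at least $-\eta U+\theta J$.

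*The remainder.* Keep only the prototypes in the variance. By (7) and $\sum_ct_c\le K$,
$$\operatorname{Var}_{\pi^u}(s-s^0)\ge\frac1{KM}\min_{g\in\mathbb R}\sum_ct_c(z_a\cdot p_c-g)^2\ge\frac1{2K^2M}\sum_{c,c'}t_ct_{c'}\big(z_a\cdot(p_c-p_{c'})\big)^2 .$$
Fix $c\ne c'$. With probability at least $1-2\rho\ge\frac12$, none of the other $b-1$ images lies in class $c$ or $c'$. In that event $t_ct_{c'}\ge\theta$, so $\mathbb E_y[t_ct_{c'}]\ge\theta/2$. Also
$$\sum_{c,c'}\big(z_a\cdot(p_c-p_{c'})\big)^2=2K\sum_c(z_a\cdot\tilde p_c)^2.$$
The averaged remainder is therefore at least
$$\frac{\beta^2\theta}{4M}\sum_{a,k}\nu_a\nu_k(z_a\cdot\tilde p_{y_k})^2\ge\frac{\beta^2\theta}{4M}\|X\|_F^2,\qquad X_{ak}=\sqrt{\nu_a\nu_k}\;\tilde z_a\cdot\tilde p_{y_k},$$
because a second moment dominates a variance. The matrix $X$ has rank at most $h$ and trace $C$. Its trace is bounded in absolute value by the sum of its singular values, so $C^2\le h\|X\|_F^2$. Multiplying by $2/\beta$ gives the last term of (14). ∎

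**Proof of Theorem 3.** The hypothesis gives $\varepsilon<1/6$ and $\eta<0$. By (14), $\mathcal L>\mathcal L^\circ$ whenever $U>0$. The configurations with $U=0$ are exactly the antipodal ones, and their loss is $\mathcal L^\circ$. ∎

**Proof of Theorem 4.** Put $\phi=2\theta-1\in[0,1]$. Then $\psi=\phi+b/K$ and $0<\eta\le6MR\psi$.

*Upper bound.* A global minimizer has $\mathcal L\le\mathcal L^\circ$. Suppose first that $\eta\le\frac14$. Substituting $U=J+2C$ in (14) and using $\theta\ge\frac12$ gives
$$\frac J4+\frac{\beta}{4Mh}C^2\le2\eta C .$$
Hence $0\le C\le8\tau Mh\eta$ and $J\le8\eta C\le2C$. It follows that
$$U\le4C\le32\tau Mh\eta.$$
If $\eta>\frac14$, then $U\le32\tau Mh\eta$ still holds, because $U\le4$ and $\tau M\ge1$. Now use $\eta\le6MR\psi$.

*Lower bound.* We construct a configuration whose loss is smaller than $\mathcal L^\circ$ by a definite amount. Fix a unit vector $e$, and let $x_1,\dots,x_K$ be independent uniform unit vectors in $e^\perp$. For $r\in[0,1]$, set
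$$z_a=\sqrt{1-r}\,e+\sqrt r\,x_{y_a},\qquad p_c=-\sqrt{1-r}\,e+\sqrt r\,x_c .$$
Let $G_{yc}=x_y\cdot x_c$. For $c\ne y$, it has mean 0 and second moment $1/(h-1)\le2/h$. Relative to the antipodal reference, the similarity of a class-$y$ anchor changes by $r(G_{yc}+1)$ at $p_c$, and by $r(G_{yc}-1)$ at a sample of class $c$.

Averaged over the $x_c$, the linear term of (6) is $\beta r$ times
$$\frac1D\Big(2t_y+\sum_{c\ne y}\big(t_c-M(1-t_c)\big)\Big)-2t_y.$$
By the definition of $D$, this equals
$$(1-2t_y)-\frac{2M}{D}\sum_{c\ne y}(1-t_c)+\frac{t_y-M(1-t_y)}{D}. \tag{15}$$
Let $\chi=1-1/M$ and $\xi=\frac1K\sum_c(1-\alpha_c)$. Since $\varepsilon\le1/24$, we have $\xi\le1/24$, $K\ge24M$ and $K\le D\le25K/24$. We average the three terms of (15) as in (4).

1. By (12), the first is at most $1-2\theta(1-\xi)\le-\frac{23}{24}\phi+\xi$.
2. The second, including its sign, is at most $-2\cdot\frac{24}{25}\cdot\frac{K-1}K\xi\le-\frac32\xi$.
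3. The numerator of the third is at most $\theta-M(1-\theta)\le M\phi-\chi/2$. So the third is at most $\frac\phi{24}-\frac{2\chi}{5K}$.

Their sum is at most $-\frac{11}{12}\phi-\frac{2\chi}5\big(\xi+\frac1K\big)$.

Next we bound $\xi$ from below. Since $\mathbb EH_{N_c}\le1$,
$$\mathbb P(H_{N_c}\ge1)\ge1-\Big(1-\frac{N_c}{N-1}\Big)^{b-1}\ge1-e^{-\mathbb EH_{N_c}}\ge\tfrac12\mathbb EH_{N_c}.$$
On this event, $1-t_c\ge V/(\lambda+V)\ge1-\theta=(1-\phi)/2$. As $\sum_c\mathbb EH_{N_c}\ge b-1$, we obtain $\xi+1/K\ge(1-\phi)b/(4K)$. The average of (15) is therefore at most
$$-\frac{11}{12}\phi-\frac\chi{10}(1-\phi)\frac bK\le-\frac{\chi\psi}{10}.$$

For the remainder, bound the variance by the second moment about $r$. The samples have total mass at most $b$, and $(G_{yc}-2)^2\le9$. So (7) gives
$$\operatorname{Var}_{\pi^u}(s-s^0)\le\frac{Mr^2}{K}\Big(\sum_cG_{yc}^2+9b\Big).$$
The mean of the right side is at most $Mr^2(2/h+10b/K)\le10Mr^2(1/h+\psi)$. The minimum of $\mathcal L$ is at most its mean over the $x_c$, so
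$$\min\mathcal L-\mathcal L^\circ\le-\frac{\chi\psi}{10}\beta r+5M\Big(\frac1h+\psi\Big)\beta^2r^2 .$$
Choose $\beta r=\chi\psi/\big(100M(1/h+\psi)\big)$. This gives $r\le1$, because $\chi\le2\beta$. We obtain
$$\mathcal L^\circ-\min\mathcal L\ge\frac{\chi^2\psi^2}{2000M(1/h+\psi)} .$$
On the other hand, (14) shows that any global minimizer satisfies
$$\mathcal L^\circ-\min\mathcal L\le\tfrac12\beta\eta U\le3\beta MR\psi\,U .$$
Combining the last two inequalities proves the lower bound on $U$. ∎
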